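# From fixed bandwidth to uniform in bandwidth rates for product kernel estimators of mixed data under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider product kernel estimators built from a compactly supported kernel, one of whose derivatives is a finite measure with an atom. The uniform, Epanechnikov and biweight kernels are examples. We prove that the largest stochastic error over all bandwidth vectors $h\ge a$ is at most a constant times the median error over bandwidths between $a$ and $2a$. The inequality is deterministic and holds in every $L_r$ norm, $1\le r\le\infty$, with a constant that does not depend on the number of discrete variables. Hence tail bounds and rates for deterministic bandwidths of order $a$ hold, up to constants, uniformly over $h\ge a$, whatever the dependence in the data. For nonnegative kernels and identically distributed data with a bounded density, an almost sure law of Einmahl–Mason type holds over the whole range of bandwidths if and only if it holds along every deterministic sequence. The inequality fails for some smooth kernels, and for the spherical Epanechnikov kernel in two or more dimensions.

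**MSC 2020 subject classifications:** Primary 62G07, 60F15; secondary 62G20, 42A85.

**Keywords and phrases:** Kernel estimators, uniform in bandwidth, mixed data, dependent data, Wiener's lemma.

## 1. Introduction

In practice the smoothing parameters of a kernel estimator are computed from the data, while most of the theory is proved for deterministic ones. The gap is especially wide for mixed data. There the estimators of Li and Racine [13] and Hall, Racine and Li [9] carry one bandwidth for each continuous variable and one Aitchison and Aitken [1] parameter for each discrete variable. The usual remedy is a uniform in bandwidth theorem, which bounds the error at all smoothing parameters at once.

Such theorems were developed by Nolan and Marron [20], Einmahl and Mason [6] and Dony and Einmahl [5]. Mason and Swanepoel [14] gave them a general form, which they applied to mixed data in [15]. Goldenshluger and Lepski [8] treat $L_r$ norms, Escanciano [7] treats absolutely regular sequences, and Portier [21] gives a recent relative deviation bound. Each of these works bounds the supremum by probabilistic means, and so is tied to a sampling model. Rates for deterministic bandwidths are known for many other kinds of data, such as strongly mixing sequences [10], dyadic arrays [4] and heterogeneous dependent arrays [16].

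Our aim is to show that, for the usual compactly supported kernels, uniformity needs no second probabilistic argument. Let $Z(h)$ be the $L_r$ norm, $1\le r\le\infty$, of the stochastic error of a product kernel estimator with bandwidth vector $h\in(0,\infty)^p$. Suppose that the $m$th derivative of the univariate kernel is a finite measure with an atom. We prove that for every data set, every vector $a$ and every Borel set $E\subset[1,2]^p$ of positive measure,

$$\sup_{h\ge a}Z(h)\le C\sup_{c\in E}Z(c_1a_1,\dots,c_pa_p).\tag{1.1}$$

The constant depends only on the kernel, on $p$ and on the measure of $E$. We may therefore take for $E$ the random set on which the error is at most its median. The left side can be enlarged to a supremum over a ball of kernels with $m$ derivatives. In that form the inequality holds if and only if the atom is present (Theorem 1).

We obtain three statistical results.

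- For these kernels and arbitrary data, tail bounds and rates, in probability or almost sure, pass from deterministic bandwidths of order $a$ to the supremum over $h\ge a$ (Theorem 2).
- If the kernel is also nonnegative and the observations are identically distributed with a bounded density, an almost sure sup-norm law of the kind in [6] and [15] is equivalent to its versions along deterministic bandwidth sequences (Theorem 3).
- For piecewise polynomial kernels, tail bounds also transfer on arbitrarily small boxes of parameters and with arbitrary centering. For a fixed number of variables, continuity in probability in the parameters then implies stochastic equicontinuity (Theorem 4).

We do not obtain sharp constants or results at a single point. For independent data the resulting rates are already accessible by empirical process methods. What is new, to our knowledge, is that no sampling model is involved.

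For the normal kernel it is familiar that $Z(h)\le Z(a)$ when $h\ge a$, by the semigroup property. For the uniform kernel, in contrast, no finite set of bandwidths can replace $E$ in (1.1). The closest analytic results are the comparison theorems of Shapiro [22], Boman and Shapiro [3] and Boman [2]. From them we take the idea of combining dilations in the convolution algebra of measures. Their bounds involve a supremum over an interval of scales or a sum over arbitrarily small scales, whereas we need an arbitrary set $E$ and a constant depending only on its measure. In this respect (1.1) resembles the inequality of Nazarov [17] for exponential polynomials.

Section 2 fixes notation and assumptions. Section 3 proves the deterministic inequality, and Section 4 derives the uniform in bandwidth theorems. Section 5 gives applications. Section 6 collects the facts from harmonic analysis that we use, and the appendix in Section 7 exhibits kernels for which the results fail.

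## 2. Basic notation, a class of kernels and assumptions

### 2.1. The mixed data setup

Let $p\ge1$, $q\ge0$ and $\mathcal D=\prod_{k=1}^q\{0,\dots,d_k-1\}$, where $d_k\ge2$. Products of vectors and inequalities between them are coordinatewise. We write $|x|$ for the maximum norm, $|E|$ for Lebesgue measure and $\|\nu\|$ for the total variation norm of a measure.

For $h\in(0,\infty)^p$ and a function $L$ on $\mathbb R^p$, put

$$V(h)=h_1\cdots h_p,\qquad L_h(x)=V(h)^{-1}L(x_1/h_1,\dots,x_p/h_p).$$

For a function $K$ of one variable, $K_h(x)=\prod_jh_j^{-1}K(x_j/h_j)$. Our $h_j$ is the $h_j^{1/p}$ of [15].

For $\lambda\in\Gamma=\prod_k[0,(d_k-1)/d_k]$, the Aitchison and Aitken matrix is

$$Q_\lambda(z,z')=\prod_{k=1}^q(1-\lambda_k)^{I(z_k=z_k')}\Big(\frac{\lambda_k}{d_k-1}\Big)^{I(z_k\ne z_k')}.$$

Take observations $(X_i^c,X_i^d)\in\mathbb R^p\times\mathcal D$ and integrable real weights $W_i$, with any joint distribution, and set

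$$\widehat f_n(x,z;h,\lambda)=\frac1n\sum_{i=1}^nW_iK_h(x-X_i^c)\,Q_\lambda(z,X_i^d).$$

With $W_i=1$ this is the density estimator of [13] and [15]. The choice $\lambda=0$ gives the frequency estimator.

A *data measure* is a family $\xi=(\xi_z)_{z\in\mathcal D}$ of finite signed Borel measures on $\mathbb R^p$. We put $\|\xi\|=\sup_z\|\xi_z\|$ and $L*\xi(x,z)=\int L(x-y)\,\xi_z(dy)$. The main example is

$$\xi_{n,z}(U)=\frac1n\sum_{i=1}^n\Big(W_iI\{X_i^c\in U,X_i^d=z\}-\mathbb E\,W_iI\{X_i^c\in U,X_i^d=z\}\Big),\tag{2.1}$$

for which $\widehat f_n-\mathbb E\widehat f_n=Q_\lambda(K_h*\xi_n)$, with $Q_\lambda$ acting on the variable $z$.

For functions on $\mathbb R^p\times\mathcal D$ we use

$$\|u\|_r=\Big(\sum_z\int|u(x,z)|^r\,dx\Big)^{1/r},\qquad \|u\|_{\mathbb A}=\sup_z\sup_{x\in\mathbb A}|u(x,z)|,\qquad\|u\|_\infty=\|u\|_{\mathbb R^p}.$$

The open $\varepsilon$-neighborhood of $\mathbb A\subset\mathbb R^p$ is denoted by $\mathbb A^\varepsilon$.

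Each $Q_\lambda$ is doubly stochastic, and so is a contraction in these norms. Its $k$th factor is $\varrho_kI+(1-\varrho_k)J$, where $J$ is the averaging matrix and $\varrho_k=1-\lambda_kd_k/(d_k-1)\in[0,1]$. The $\varrho_k$ multiply under composition. Hence

$$\|Q_{\lambda'}u\|\le\|Q_\lambda u\|\quad\text{for }\lambda'\ge\lambda\tag{2.2}$$

in each of these norms.

### 2.2. A useful class of kernels

Call $L$ right continuous if $L(y)\to L(x)$ as $y\to x$ with $y\ge x$. The convolution of a bounded right continuous function with a finite measure is right continuous. Two right continuous functions that agree almost everywhere agree everywhere.

Fix an integer $m\ge1$. For a bounded right continuous $L$ on $\mathbb R^p$ define

$$|L|_m=\sum_{\alpha\in\{0,\dots,m\}^p}\ \prod_{j=1}^p\binom m{\alpha_j}\,\|D^\alpha L\|.$$

Derivatives are taken in the sense of distributions, and $|L|_m=\infty$ unless they are all finite measures.

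We write $\widehat\nu(t)=\int e^{-it\cdot y}\nu(dy)$. The gamma density

$$G(y)=\frac{y^{m-1}e^{-y}}{(m-1)!}\,I\{y\ge0\}$$

has $\widehat G(t)=(1+it)^{-m}$. If $|L|_m<\infty$ and $h\ge a$, a comparison of Fourier transforms gives, everywhere on $\mathbb R^p$,

$$L_h=G_a*\Lambda,\qquad\Lambda=\prod_{j=1}^p(1+a_jD_j)^mL_h,\qquad\|\Lambda\|\le|L|_m.\tag{2.3}$$

The bound holds because $\|D^\alpha L_h\|=\prod_jh_j^{-\alpha_j}\|D^\alpha L\|$. The measure $\Lambda$ is carried by the support of $L_h$. Formula (2.3) is a form of the integration by parts long used for kernels of bounded variation; see Stute [23].

### 2.3. Assumptions on the kernel $K$

(K.i) $K$ is bounded and right continuous on $\mathbb R$, vanishes outside $[-B,B]$, and has integral one.

(K.ii) For an integer $m\ge1$, the derivative $\mu=D^mK$ is a finite signed measure.

(K.iii) The measure $\mu$ has an atom.

The kernel conditions of [15] amount to (K.i) and (K.ii) with $m=1$. A compactly supported, right continuous, piecewise $C^\infty$ kernel satisfies all three conditions as soon as it or one of its derivatives has a jump. One takes $m=1$ for the uniform kernel, $m=2$ for the triangular, cosine and Epanechnikov kernels, and $m=3$ for the biweight kernel. Piecewise polynomial kernels of higher order are included.

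## 3. Technical result

By (2.3), the single kernel $G$ at a single bandwidth controls all the kernels and bandwidths of interest. Our task is to recover $G$ from the dilations of $K$ by factors in an arbitrary set $E$. Until Subsection 3.1 we work on $\mathbb R$.

**Proposition 1.** *Assume (K.i)–(K.iii) and let $0<\delta<1$. There are $C_0,\eta>0$, depending only on $K$ and $\delta$, with the following property. For every Borel set $E\subset[1,2]$ with $|E|\ge\delta$ there is a measurable family of signed measures $\nu_s$ such that*

$$G(x)=\frac1{|E|}\int_E(K_s*\nu_s)(x)\,ds\quad\text{for all }x,\qquad\sup_{s\in E}\int e^{\eta|y|}\,|\nu_s|(dy)\le C_0.\tag{3.1}$$

Write $\mu^{(s)}$ for the image of a measure $\mu$ under $y\mapsto sy$, and $\tilde\mu$ for its reflection. For $1\le s\le2$ put

$$\kappa_s=(1+D)^mK_s=s^{-m}\mu^{(s)}+\varphi_s,\qquad\widehat\kappa_s(t)=(1+it)^m\widehat K(st).\tag{3.2}$$

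The function $\varphi_s$ collects the derivatives of order less than $m$, and is bounded uniformly in $s$. Both terms are supported in $[-2B,2B]$, and $M:=\sup_s\|\kappa_s\|<\infty$. We first need a lemma.

**Lemma 1.** *Under the assumptions of Proposition 1 there is $\epsilon>0$ such that, for every real $t$,*

$$|\{s\in[1,2]:|\widehat\kappa_s(t)|\le\epsilon\}|\le\delta/2.$$

*Proof.* We shall twice use the following observation. If $F_k\to F$ uniformly on a compact interval, $F\ne0$ almost everywhere and $\epsilon_k\to0$, then $|\{|F_k|\le\epsilon_k\}|\to0$.

Suppose the lemma is false. Then there are $t_k\ge0$ such that $|\widehat\kappa_s(t_k)|\le1/k$ on a set of $s$ of measure greater than $\delta/2$. We may assume that $t_k\to t\in[0,\infty]$.

If $t<\infty$, then $\widehat\kappa_s(t_k)$ converges uniformly to $(1+it)^m\widehat K(st)$. This is an entire function of $s$ that does not vanish at $s=0$, so the observation gives a contradiction.

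Let $t=\infty$. Split $\mu$ into its atomic part $\mu'=\sum_lc_l\delta_{y_l}\ne0$ and its continuous part $\mu''$. By (3.2),

$$|\widehat\mu(st_k)|=(st_k)^m|\widehat K(st_k)|\le2^m|\widehat\kappa_s(t_k)|.$$

By (H.i) of Section 6, $\widehat{\mu''}(st_k)\to0$ in measure on $[1,2]$. Hence there are $\epsilon_k\to0$ such that, for large $k$,

$$|\{u\in[t_k,2t_k]:|\widehat{\mu'}(u)|\le\epsilon_k\}|\ge\delta t_k/4.$$

Cover $[t_k,2t_k]$ by at most $2t_k$ unit intervals. One of them, say $[v_k,v_k+1]$, meets this set in measure at least $\delta/8$.

Along a diagonal subsequence, $e^{-iv_ky_l}\to w_l$ for every $l$, where $|w_l|=1$. Since $\sum|c_l|<\infty$,

$$\widehat{\mu'}(v_k+u)\to\sum_lc_lw_le^{-iuy_l}\quad\text{uniformly in }u\in[0,1].$$

The limit is the transform of a nonzero compactly supported measure. By (H.ii) it is nonzero almost everywhere, and the observation again gives a contradiction. □

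*Proof of Proposition 1.* All constants below depend only on $K$ and $\delta$. Define

$$\sigma=\frac1{|E|}\int_E\kappa_s*\tilde\kappa_s\,ds.$$

This is a symmetric measure on $[-4B,4B]$ with $\|\sigma\|\le M^2$. Put $\vartheta=\epsilon^2/8$. By Lemma 1,

$$\widehat\sigma(t)=\frac1{|E|}\int_E|\widehat\kappa_s(t)|^2\,ds\ge4\vartheta\quad\text{for all }t.\tag{3.3}$$

In general a lower bound of this kind does not control the norm of a convolution inverse; see Nikolski [19]. We shall use the smoothing produced by the average over $s$.

*Step 1: decomposition of $\sigma$.* Let $\omega=\mu*\tilde\mu$. By (3.2), $\kappa_s*\tilde\kappa_s$ is the sum of $s^{-2m}\omega^{(s)}$ and a uniformly bounded even function. Choose $\tau>0$ with $|\omega|(\{0<|y|<\tau\})\le\vartheta$. Split $\omega$ into its restrictions to $\{0\}$, $\{0<|y|<\tau\}$ and $\{|y|\ge\tau\}$.

For a Borel set $U$, the contribution of the third restriction to $\sigma(U)$ is at most

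$$\frac1\delta\int_{|y|\ge\tau}|\{s:sy\in U\}|\ |\omega|(dy)\le\frac{\|\omega\|}{\delta\tau}\,|U|$$

in absolute value. Therefore

$$\sigma=\gamma\delta_0+g+\rho,$$

where $\gamma$ is a number, $\rho$ is symmetric with $\|\rho\|\le\vartheta$, and $g$ is an even function on $[-4B,4B]$ bounded by a constant. By Plancherel's theorem, $\|\widehat g\|_2+\|\widehat g\,'\|_2\le M_1$ for a constant $M_1$.

*Step 2: inversion.* We follow Newman's proof [18] of Wiener's lemma. The real function $A=\gamma+\widehat g$ satisfies $A\ge3\vartheta$ by (3.3). Letting $t\to\infty$ shows that $\gamma\ge3\vartheta$ as well. For $F_k=A^{-k}-\gamma^{-k}$ we get

$$|F_k|\le k(3\vartheta)^{-k-1}|\widehat g|,\qquad|F_k'|\le k(3\vartheta)^{-k-1}|\widehat g\,'|.$$

By (H.iii), $A^{-k}$ is the transform of a signed measure $\alpha_k$ with

$$\|\alpha_k\|\le(3\vartheta)^{-k}\big(1+kM_1/(3\vartheta)\big).$$

Since $\|\rho\|\le\vartheta$, the series $\nu=\sum_{k\ge0}(-\rho)^{*k}*\alpha_{k+1}$ converges, and $\|\nu\|\le M_2$ for a constant $M_2$. Its transform is $1/(A+\widehat\rho)=1/\widehat\sigma$.

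*Step 3: tails of $\nu$.* Choose $\eta>0$ with $(e^{8B\eta}-1)M^2M_2\le1/2$. For complex $\zeta$ with $|\zeta|<2\eta$, the measure $e^{\zeta y}\sigma(dy)$ is within $1/(2M_2)$ of $\sigma$. By (H.iv) it has an inverse $\nu^\zeta$, analytic in $\zeta$, with $\|\nu^\zeta\|\le2M_2$.

For imaginary $\zeta$ this inverse is $e^{\zeta y}\nu(dy)$. So for every compactly supported continuous $\phi$, the analytic functions $\int\phi\,d\nu^\zeta$ and $\int\phi(y)e^{\zeta y}\nu(dy)$ agree on the whole disc. Taking $\zeta=\pm\eta$ gives $\int e^{\eta|y|}|\nu|(dy)\le4M_2$.

Finally put $\nu_s=\tilde\kappa_s*\nu$. The bound in (3.1) holds with $C_0=4MM_2e^{2B\eta}$. The right side of the identity in (3.1) has transform $\widehat G\,\widehat\sigma\,\widehat\nu=\widehat G$. Both sides are right continuous, so they agree everywhere. □

### 3.1. Main technical result

**Theorem 1.** *Assume (K.i) and (K.ii), and let $0<\delta<1$.*

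*(a) If (K.iii) holds, there are $C,\eta>0$, depending only on $K$, $p$ and $\delta$, with the following property. For every data measure $\xi$, every $a\in(0,\infty)^p$, every Borel set $E\subset[1,2]^p$ with $|E|\ge\delta$, every $h\ge a$ and every $L$ with $|L|_m<\infty$,*

$$\|L_h*\xi\|_r\le C|L|_m\sup_{c\in E}\|K_{ca}*\xi\|_r,\qquad1\le r\le\infty.\tag{3.4}$$

*If $L_h$ vanishes outside $[-\varepsilon/2,\varepsilon/2]^p$, then also, for every nonempty $\mathbb A\subset\mathbb R^p$,*

$$\|L_h*\xi\|_{\mathbb A}\le C|L|_m\Big(\sup_{c\in E}\|K_{ca}*\xi\|_{\mathbb A^\varepsilon}+\frac{\|\xi\|}{V(a)}e^{-\eta\varepsilon/(2|a|)}\Big).\tag{3.5}$$

*(b) If (K.iii) fails, there is no $C$ for which (3.4) holds in this generality with $r=\infty$.*

For part (b) we test the inequality on truncated waves. Let $\chi(y)=(1-|y|)_+$, and let $e_j$ be the $j$th unit vector. Let $\xi^{t,R}$ equal $\cos(ty_1)\chi(y/R)\,dy$ in one cell and zero in the others.

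**Lemma 2.** *Let $t>0$ and let $L$ be bounded and integrable. As $R\to\infty$,*

$$\|L_h*\xi^{t,R}\|_\infty\to|\widehat L(h_1te_1)|,$$

*uniformly for $h$ in bounded sets.*

*Proof.* The function $L_h*\xi^{t,R}$ differs from $\chi(x/R)\operatorname{Re}\big(e^{itx_1}\widehat L(h_1te_1)\big)$ by at most $\int|L(y)|\min(1,|h||y|/R)\,dy$. The sup-norm of the latter function lies between $1-\pi/(tR)$ and $1$ times $|\widehat L(h_1te_1)|$. □

*Proof of Theorem 1.* (a) Take $C_0$ and $\eta$ from Proposition 1, with $\delta'=\delta/(2p)$ in place of $\delta$. Let $\|u\|_*$ be either $\|u\|_r$ or $\|wu\|_\infty$, where

$$w(x)=\exp\big(-\eta\,(\operatorname{dist}(x,\mathbb A)-\varepsilon/2)_+/|a|\big).$$

In both cases translation by $ya_je_j$ increases the norm by a factor of at most $e^{\eta|y|}$. For $0\le j\le p$ define

$$N_j(c_1,\dots,c_j)=\big\|(K_{c_1a_1}\otimes\dots\otimes K_{c_ja_j}\otimes G_{a_{j+1}}\otimes\dots\otimes G_{a_p})*\xi\big\|_*.$$

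These functions are Borel. For the sup-norms this is because right continuity allows us to restrict $x$ to rational points.

Dilate (3.1) by $a_j$, insert it in the $j$th factor, and apply Minkowski's inequality. For every Borel set $E'\subset[1,2]$ with $|E'|\ge\delta'$ we obtain

$$N_{j-1}(c_1,\dots,c_{j-1})\le C_0\sup_{s\in E'}N_j(c_1,\dots,c_{j-1},s).\tag{3.6}$$

Suppose that $N_0>C_0^pt$ for some $t>0$. If $N_p(c)\le t$, there is an index $j$ with

$$N_{j-1}>C_0^{p-j+1}t\quad\text{and}\quad N_j\le C_0^{p-j}t.$$

For fixed $j$ and $c_1,\dots,c_{j-1}$, (3.6) shows that this happens on a set of $c_j$ of measure less than $\delta'$. By Fubini's theorem, $|\{N_p\le t\}|\le p\delta'<|E|$, and so $\sup_EN_p>t$. We have proved that

$$\|G_a*\xi\|_*\le C_0^p\sup_{c\in E}\|K_{ca}*\xi\|_*.$$

With (2.3) this gives (3.4).

For (3.5), the support condition and (2.3) give $\|L_h*\xi\|_{\mathbb A}\le|L|_m\|w\,(G_a*\xi)\|_\infty$. We have $w\le1$ everywhere, $w\le e^{-\eta\varepsilon/(2|a|)}$ off $\mathbb A^\varepsilon$, and $|K_{ca}*\xi|\le\|K\|_\infty^p\|\xi\|/V(a)$. These bounds yield (3.5).

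(b) Suppose that (3.4) holds with $r=\infty$. Apply it with $L=G\otimes\dots\otimes G$, $h=a=(1,\dots,1)$, $E=E'\times[1,2]^{p-1}$ and $\xi=\xi^{t,R}$. By Lemma 2 there is $C'$ such that, whenever $t>0$ and $|E'|\ge\delta$,

$$(1+t^2)^{-m/2}\le C'\sup_{s\in E'}|\widehat K(st)|\le C't^{-m}\sup_{s\in E'}|\widehat\mu(st)|.$$

If $\mu$ has no atom, (H.i) lets us choose $E'$, depending on $t$, so that the last supremum tends to zero as $t\to\infty$. This is a contradiction. □

**Remark 1.** For the uniform kernel on $[-1,1)$, no finite set can replace $E$, even when $p=1$ and $L=K$. Here $\widehat K(t)=\sin t/t$. By Dirichlet's approximation theorem there are arbitrarily large $t$ for which $\sin(st)$ is as small as we please for all $s$ in a given finite set. Yet $\max_{1\le h\le2}|\sin(ht)|=1$ for $t\ge\pi$. Lemma 2 completes the argument.

## 4. Uniform in bandwidth theorems

From now on $\xi$ is random, in the sense that each $\xi_z(U)$ is a random variable. Fix $1\le r\le\infty$. Let $\mathcal L$ be the class of all $L$ with $|L|_m\le|K\otimes\dots\otimes K|_m$, and set

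$$Z(h,\lambda)=\|Q_\lambda(K_h*\xi)\|_r,\qquad Z^*(a,\lambda)=\sup_{L\in\mathcal L}\ \sup_{h\ge a}\ \sup_{\lambda'\ge\lambda}\|Q_{\lambda'}(L_h*\xi)\|_r.$$

The variable $Z$ is jointly measurable in the outcome and the parameters. Statements about suprema are understood in outer probability. Dilating $L$ by a scalar $b\le1$ multiplies $|L|_m$ by at most $b^{-mp}$, so

$$Z^*(ba,\lambda)\le b^{-mp}Z^*(a,\lambda),\qquad0<b\le1.\tag{4.1}$$

**Theorem 2.** *Assume (K.i)–(K.iii).*

*(a) Let $E\subset[1,2]^p$ be a Borel set with $|E|>0$. There is $C$, depending only on $K$, $p$ and $|E|$, such that for all $\xi$, $a$, $\lambda$ and $t>0$,*

$$P\{Z^*(a,\lambda)>Ct\}\le\frac2{|E|}\int_EP\{Z(ca,\lambda)>t\}\,dc.$$

*(b) Let $\psi>0$ be a Borel function with $\psi(s)\le\Delta\psi(h)$ whenever $h\le s\le2h$. For $\mathcal H\subset(0,\infty)^p$, let $\mathcal H^+$ be the union of the open boxes $(h,2h)$, $h\in\mathcal H$. There is $C$, depending only on $K$ and $p$, such that*

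$$P\Big\{\sup_{h\in\mathcal H}\frac{Z^*(h,\lambda)}{\psi(h)}>C\Delta\Big\}\le2^{p+1}\int_{\mathcal H^+}P\{Z(s,\lambda)>\psi(s)\}\,\frac{ds}{V(s)}.$$

*(c) Let $\xi_n$ be any random data measures, whose sets of cells may change with $n$. Let $a_n$, $\lambda_n$ and $\psi_n>0$ be deterministic. Suppose that*

$$Z_n(ca_n,\lambda_n)=O_P(\psi_n)$$

*for each $c$ in a Borel set $E_0\subset(0,\infty)^p$ of positive measure. Then for every scalar $b>0$,*

$$Z_n^*(ba_n,\lambda_n)=O_P(\psi_n).$$

*The same holds if $O_P$ is replaced in both places by $o_P$, by almost sure $O$, or by almost sure $o$.*

Part (b) is a union bound in which a continuum of bandwidths costs only its logarithmic volume. Part (c) assumes no moments and no uniformity in $c$.

*Proof.* Apply Theorem 1 to $Q_\lambda\xi$ and use (2.2). For each $\delta$ we get a constant $C$ such that, for every outcome,

$$Z^*(a,\lambda)>Ct\quad\Longrightarrow\quad|\{c\in[1,2]^p:Z(ca,\lambda)\le t\}|<\delta.\tag{4.2}$$

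(a) Take $\delta=|E|/2$. On the event in (4.2), the set $\{c\in E:Z(ca,\lambda)>t\}$ has measure at least $|E|/2$. Apply Markov's inequality to this measure.

(b) Take $\delta=1/2$. If $Z^*(h,\lambda)>C\Delta\psi(h)$, then $Z(s,\lambda)>\psi(s)$ on at least half of the box $(h,2h)$. That subset has measure at least $2^{-p-1}$ under $ds/V(s)$. Apply Markov's inequality again.

(c) Choose $c_0$ so that $E=\{c\in[1,2]^p:c_0c\in E_0\}$ has positive measure. By (4.1) we may replace $a_n$ by $c_0a_n$ and take $b=1$. By (a) and Fatou's lemma,

$$\limsup_nP\{Z_n^*(a_n,\lambda_n)>Ct\psi_n\}\le\frac2{|E|}\int_E\limsup_nP\{Z_n(ca_n,\lambda_n)>t\psi_n\}\,dc.$$

In the $o_P$ case the right side vanishes for each $t>0$. In the $O_P$ case it tends to zero as $t\to\infty$, by dominated convergence.

In the almost sure cases, Fubini's theorem shows that for almost every outcome, $\limsup_nZ_n(ca_n,\lambda_n)/\psi_n$ is finite (respectively zero) for almost every $c\in E$. Fix such an outcome. For some $t$ (respectively every $t>0$) there is then $n_0$ with

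$$|\{c\in E:Z_n(ca_n,\lambda_n)\le t\psi_n\text{ for all }n\ge n_0\}|\ge|E|/2.$$

By (4.2), $Z_n^*(a_n,\lambda_n)\le Ct\psi_n$ for all $n\ge n_0$. □

**Remark 2.** There is a local version. Compute $Z$ in $\|\cdot\|_{\mathbb A^\varepsilon}$, and compute $Z^*$ in $\|\cdot\|_{\mathbb A}$ over those $L_h$ that vanish outside $[-\varepsilon/2,\varepsilon/2]^p$. Take $E_0=[1,2]^p$. With (3.5) in place of (3.4), the same proof gives part (c) up to an additive term of order

$$\|\xi_n\|\,V(a_n)^{-1}e^{-\eta\varepsilon/(2|a_n|)}.\tag{4.3}$$

**Remark 3.** When $\lambda=0$, the proofs use only that $\mathcal D$ is countable and that the discrete smoother is doubly stochastic. They therefore also cover the kernel for ordered variables on $\mathbb Z^q$ discussed in Remark 3 of [15], with its parameters in $[0,1)$.

We next treat the whole range of bandwidths, each with its own normalization, and without tail bounds. Let $1/n\le v_n\to0$, and let $\psi_n(h)>0$ be Borel functions satisfying the following conditions.

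(R.i) For some $\Delta\ge1$, we have $v_{n'}\le\Delta v_n$ and $\psi_{n'}(s)\le\Delta\psi_n(h)$ whenever $n/2\le n'\le2n$ and $h\le s\le2h$.

(R.ii) For some $0<\beta<1$ and every $b>0$, we have $\inf_{|h|\le b}\psi_n(h)\ge n^{-\beta}$ for all large $n$.

With logarithms of $n$ truncated below at one, these hold for the Einmahl and Mason normalization

$$v_n=\frac{\log n}n,\qquad\psi_n(h)=\sqrt{\frac{|\log V(h)|\vee\log\log n}{nV(h)}}.$$

**Theorem 3.** *Let $K\ge0$ satisfy (K.i)–(K.iii), and assume (R.i) and (R.ii). Let $(X_i^c,X_i^d)$, $i\ge1$, be identically distributed and arbitrarily dependent, with $X_1^c$ having a bounded density. Take $r=\infty$, and take $\xi_n$ from (2.1) with $W_i=1$. The following statements are equivalent.*

*(i) For every bounded deterministic sequence $h_n$ with $\liminf V(h_n)/v_n>0$, with probability 1,*

$$\limsup_{n\to\infty}\frac{Z_n(h_n,0)}{\psi_n(h_n)}<\infty.$$

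*(ii) For all scalars $b,c>0$, with probability 1,*

$$\limsup_{n\to\infty}\ \sup_{|h|\le b,\ V(h)\ge cv_n}\frac{Z_n^*(h,0)}{\psi_n(h)}<\infty.$$

The sequences in (i) are not required to be monotone or regular.

*Proof.* Clearly (ii) implies (i). Assume (i) and fix $b$ and $c$. For large $n$ the set

$$\mathcal H_n=\{s:|s|\le2b,\ V(s)\ge cv_n/\Delta\}$$

has positive measure under $ds/V(s)$. This measure is $O(\log^pn)$, because on $\mathcal H_n$ every $s_j$ is at least a constant times $1/n$.

On a second probability space, with law $P'$, take independent $H_n$ distributed as $ds/V(s)$ normalized on $\mathcal H_n$. By (i) and Fubini's theorem, for almost every realization of the data,

$$\limsup_nZ_n(H_n,0)/\psi_n(H_n)<\infty\quad P'\text{-almost surely}.\tag{4.4}$$

Fix such a realization, and suppose that the upper limit in (ii) is infinite. By (4.2) with $\delta=1/2$, there are $n_k\to\infty$, $t_k\to\infty$ and vectors $h_k$, with $|h_k|\le b$ and $V(h_k)\ge cv_{n_k}$, such that

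$$Z_{n_k}(s,0)>t_k\psi_{n_k}(h_k)\quad\text{for }s\in B_k.$$

Here $B_k\subset[h_k,2h_k]$ has measure at least $2^{-p-1}$ under $ds/V(s)$.

We claim that these large errors persist in $n$. Put $S_n(s,x,z)=n(K_s*\xi_n)(x,z)$, and let $M_0$ bound the density of $X_1^c$. Since $K\ge0$,

$$S_{n+1}-S_n\ge-M_0.$$

Let $T_k=n_k\psi_{n_k}(h_k)$ and $w_k=\lfloor n_k^{1-\beta}\rfloor$. For large $k$, (R.ii) gives $w_k\le\min(T_k,n_k/2)$.

For $s\in B_k$ choose $(x,z)$ with $|S_{n_k}(s,x,z)|>t_kT_k$. If the sign is positive, then $S_n>(t_k-M_0)T_k$ for $n_k\le n\le n_k+w_k$. If it is negative, then $S_n<-(t_k-M_0)T_k$ for $n_k-w_k\le n\le n_k$. In either case (R.i) shows that at least $w_k$ integers $n\in[n_k/2,2n_k]$ satisfy

$$s\in\mathcal H_n\quad\text{and}\quad\frac{Z_n(s,0)}{\psi_n(s)}\ge\frac{t_k-M_0}{2\Delta}.$$

Integrate over $s\in B_k$. For a constant $c'>0$, every fixed $t$ and all large $k$,

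$$\sum_{n_k/2\le n\le2n_k}P'\{Z_n(H_n,0)>t\psi_n(H_n)\}\ge\frac{c'w_k}{\log^pn_k}\to\infty.$$

By the second Borel–Cantelli lemma, the upper limit in (4.4) is almost surely at least $t$. Since $t$ is arbitrary, this contradicts (4.4). □

To carry over limit distributions one needs short ranges of parameters and a different centering. For piecewise polynomial kernels we obtain both by differencing. This device is classical in the theory of functional equations; see Kemperman [12].

**Theorem 4.** *Let $K$ satisfy (K.i) and be piecewise polynomial, of degree at most $\ell$, with knots $y_1,\dots,y_k$. Put $N=(k+1)(\ell+2)$ and $d=p+q$. Let $\Theta\subset[a,2a]\times\Gamma$ be a product of $d$ nondegenerate compact intervals. Let $g$ be any random function on $\mathbb R^p\times\mathcal D$ that is right continuous in $x$. For $\theta=(h,\lambda)$ set $Y(\theta)=\|Q_\lambda(K_h*\xi)-g\|_r$. Then for all $t>0$,*

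$$P\Big\{\sup_{\theta\in\Theta}Y(\theta)>4^{Nd}t\Big\}\le(2N^2)^d\sup_{\theta\in\Theta}P\{Y(\theta)>t\}.$$

*Proof.* Write $K(y)=\sum_{l=1}^k\sum_{i=0}^\ell c_{li}(y-y_l)^iI\{y\ge y_l\}$. For scalar $h>0$,

$$h^{\ell+1}K_h(x)=\sum_{l,i}c_{li}\,h^{\ell-i}(x-y_lh)^iI\{x-y_lh\ge0\}.\tag{4.5}$$

Set $U(\theta,x,z)=V(h)^{\ell+1}\big(Q_\lambda(K_h*\xi)-g\big)(x,z)$ and fix $v\in\mathbb R^d$.

For $j\le p$, let $T_{j,y}$ replace $(h_j,x_j)$ by $(h_j+v_j,x_j+yv_j)$. These operators commute, and $T_{j,y}$ leaves $x_j-yh_j$ unchanged. Hence $(1-T_{j,y_l})^{\ell+2}$ annihilates the terms of (4.5) that belong to the knot $y_l$. Also $(1-T_{j,0})^{\ell+2}$ annihilates $V(h)^{\ell+1}g$. With $y_0=0$, we conclude that

$$\prod_{l=0}^k(1-T_{j,y_l})^{\ell+2}\,U=0.$$

For $j>p$ the function $U$ is affine in $\theta_j$, so its $N$th difference in $\theta_j$ vanishes.

In both cases $U$ is a linear combination, with absolute coefficients summing to less than $2^N$, of $x$-translates of $U$ in which $\theta_j$ is replaced by $\theta_j+iv_j$, $1\le i\le N$. Apply this to each coordinate in turn. Provided that all the points below lie in $\Theta$,

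$$Y(\theta)\le2^{Nd+(\ell+1)p}\max_{i\in\{1,\dots,N\}^d}Y(\theta+iv)\le4^{Nd}\max_iY(\theta+iv).\tag{4.6}$$

Now choose the $v_j$ independently. Let $|v_j|$ be uniform on $(0,|\Theta_j|/(2N))$, where $\Theta_j$ is the $j$th side of $\Theta$, and let $v_j$ point from $\theta_j$ to the farther endpoint of $\Theta_j$. Each of the $N^d$ points $\theta+iv$ then lies in $\Theta$ and has density at most $(2N)^d/|\Theta|$.

If $|\{Y>t\}|<(2N^2)^{-d}|\Theta|$, some $v$ puts all these points in $\{Y\le t\}$. By (4.6), $Y(\theta)\le4^{Nd}t$ for every $\theta\in\Theta$. Markov's inequality, applied to $|\{Y>t\}|$, finishes the proof. □

## 5. Applications

### 5.1. Application to the Li and Racine estimator

Suppose that the $O_P$ hypothesis of Theorem 2(c) holds for the frequency estimator, that is, with $\lambda_n=0$. Let $(\widehat h,\widehat\lambda)$ be chosen by cross-validation or any other rule, with $\max_ja_{n,j}/\widehat h_j=O_P(1)$. Then Theorem 2 gives

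$$Z_n(\widehat h,\widehat\lambda)=O_P(\psi_n).$$

No condition is imposed on $\widehat\lambda$, on the number of cells or on the dependence. For $r=\infty$ the parameters may vary with $(x,z)$, provided that the lower bound on $\widehat h$ is uniform.

If $W_i=1$ and the observations have a common bounded density $f$, the sup-norm of the bias is at most

$$\|K\|_1^p\sup_z\sup_{|x-y|\le B|h|}|f(x,z)-f(y,z)|+2\|f\|_\infty\sum_k\lambda_k.$$

Now take the uniform kernel in the hypothesis of Theorem 2 or Theorem 3. Then $m=1$, and $\mathcal L$ contains a positive multiple of every product kernel allowed in [15]. The stochastic errors of all those estimators are therefore controlled by moving window counts, taken cell by cell at deterministic bandwidths.

### 5.2. Application to strongly mixing data

Let $q=0$ and let $(W_i,X_i^c)$ be strictly stationary. Let $h_n=o(1/\log n)$ be scalar, and put $\psi_n=(\log n/(nh_n^p))^{1/2}$. Suppose that, for every compactly supported Lipschitz $L$ and every $R$,

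$$\sup_{|x|\le R}|L_{(h_n,\dots,h_n)}*\xi_n(x)|=O_P(\psi_n).\tag{5.1}$$

Theorem 2 of Hansen [10] establishes (5.1) under conditions on the polynomial mixing rate, the moments, the densities and $h_n$. Those conditions do not involve $L$, and we use only the conclusion (5.1).

Let $K$ be a Lipschitz kernel satisfying (K.i)–(K.iii). Apply (5.1) with $L=K_c$ for $c\in[1,2]^p$, and then apply Remark 2 with $\varepsilon=2B$. Since $\mathbb E\|\xi_n\|\le2\mathbb E|W_1|$, the term (4.3) is $o_P(\psi_n)$. Thus for all $b,R>0$,

$$\sup_{h\in[bh_n,1]^p}\ \sup_{|x|\le R}|K_h*\xi_n(x)|=O_P(\psi_n).$$

Uniformity over $p$ separate bandwidths requires no stronger mixing or moment condition.

### 5.3. Application to limit distributions

Fix $p$ and $q$. Let $K$ and the boxes $\Theta_n$ be as in Theorem 4, and let $\theta_n\in\Theta_n$ be deterministic. Suppose that

$$\|\widehat f_n(\cdot\,;\theta_n')-\widehat f_n(\cdot\,;\theta_n)\|_r=o_P(\psi_n)$$

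for every deterministic sequence $\theta_n'\in\Theta_n$. Choosing $\theta_n'$ to nearly maximize the tail probability shows that these probabilities tend to zero uniformly over $\Theta_n$. Apply Theorem 4 to the uncentered data measure, with $g=\widehat f_n(\cdot\,;\theta_n)$. We get

$$\sup_{\theta\in\Theta_n}\|\widehat f_n(\cdot\,;\theta)-\widehat f_n(\cdot\,;\theta_n)\|_r=o_P(\psi_n).$$

Hence, for constants $b_n$, any limit law for $(\|\widehat f_n(\cdot\,;\theta_n)-f\|_r-b_n)/\psi_n$ persists at every random $\widehat\theta_n$ with $P\{\widehat\theta_n\in\Theta_n\}\to1$.

## 6. Material from harmonic analysis

We have used the following standard facts about measures on $\mathbb R$; see Katznelson [11].

(H.i) (Wiener's theorem.) If the finite measure $\mu$ has no atom, then $T^{-1}\int_{-T}^T|\widehat\mu(u)|^2du\to0$ as $T\to\infty$. In particular, $\int_1^2|\widehat\mu(st)|^2ds\to0$ as $t\to\infty$.

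(H.ii) The transform of a nonzero compactly supported complex measure is entire and not identically zero. Its real zeros form a null set.

(H.iii) If $F$ is continuously differentiable and $F,F'\in L_2$, then $F=\widehat\phi$ for a function $\phi$ with $\|\phi\|_1\le\|F\|_2+\|F'\|_2$. This follows from Plancherel's theorem and the Cauchy–Schwarz inequality with weight $1+y^2$.

(H.iv) The complex measures form a Banach algebra under convolution. If $\|\sigma^{-1}\|\le M$ and $\|\sigma'-\sigma\|\le1/(2M)$, then $\sigma'$ has an inverse of norm at most $2M$. The inverse is given by a Neumann series and depends analytically on $\sigma'$.

## 7. Appendix: Kernels for which the transfer fails

Call a kernel $L$ on $\mathbb R^p$ *resonant* if there are finite signed measures $\xi_j$ such that

$$\liminf_j\|L*\xi_j\|_\infty>0,\qquad\|L_s*\xi_j\|_\infty\to0\quad\text{for every }s\ne(1,\dots,1).$$

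For such a kernel, dilate all the $\xi_j$ by one random factor, uniform on $[1,2]$. The error then tends to zero almost surely at each fixed bandwidth, but its supremum over $[1,2]^p$ does not. So the analogues of Theorem 2(c) and of (1.1) fail.

**Proposition 2.**

*(a) Let $K$ satisfy (K.i) and be $C^\infty$, up to the endpoints, on each of finitely many intervals partitioning $\mathbb R$. Then (1.1) holds in sup-norm, with one constant for all data measures and all $|E|\ge1/2$, if and only if $K\notin C^\infty(\mathbb R)$.*

*(b) There is a resonant, symmetric, compactly supported $C^\infty$ probability density on $\mathbb R$.*

*(c) Let $p\ge2$, let $k\ge0$ be an integer, and let $|\cdot|_2$ be the Euclidean norm. The spherical kernel $L(x)=(1-|x|_2^2)^kI\{|x|_2\le1\}$ is resonant.*

*Proof.* (a) If $K\notin C^\infty$, Theorem 1 applies. Conversely, apply (1.1) with $E=[3/2,2]\times[1,2]^{p-1}$. By Lemma 2,

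$$|\widehat K(t)|\le C\max_{3/2\le s\le2}|\widehat K(st)|,\qquad t>0.$$

Start from $t_0>0$ with $\widehat K(t_0)\ne0$ and iterate. We find $t_j\ge(3/2)^jt_0$ with $|\widehat K(t_j)|\ge C^{-j}|\widehat K(t_0)|$. Thus $\widehat K$ does not decay faster than every power, and $K\notin C^\infty$.

(b) Let $\phi$ be an even $C^\infty$ density with compact support. Choose $t_1\ge4$ and $t_{j+1}\ge t_j^2$ so large that $|\widehat\phi(u)|\le t_j^{-2j}$ for $|u|\ge\sqrt{t_j}$. With a normalizing constant $c$,

$$K(y)=c\,\phi(y)\Big(1+\sum_jt_j^{-j}\cos t_jy\Big)$$

is a $C^\infty$ density. Fix $s>0$. For large $j$, the point $st_j$ is at distance at least $\sqrt{t_j}$ from $0$ and from every $\pm t_i$, except from $t_j$ itself when $s=1$. Hence $t_j^j\widehat K(st_j)\to(c/2)I\{s=1\}$. By Lemma 2 we may take $\xi_j=t_j^j\,\xi^{t_j,R_j}$, with $R_j$ so large that $\|K_s*\xi_j\|_\infty$ is within $1/j$ of $t_j^j|\widehat K(st_j)|$ for all $s\le j$.

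(c) Choose a bounded function $\phi$, supported in $[-1,1]$, that is orthogonal to all polynomials of degree at most $2k+p-1$ and satisfies $\int_{-1}^0|v|^k\phi(v)\,dv=1$. This is possible because $|v|^kI\{v<0\}$ is not a polynomial on $[-1,1]$. Put

$$\xi_j(dy)=j^{k+1}\phi\big(j(|y|_2-1)\big)\,dy.$$

In polar coordinates, $L*\xi_j(0)$ tends to $2^k$ times the area of the unit sphere.

Fix $s\ne(1,\dots,1)$ and let $\Pi_x(y)=1-\sum_i(x_i-y_i)^2/s_i^2$. For a Euclidean unit vector $e$, consider the segment $\{ue:|u-1|\le1/j\}$.

If $\Pi_x$ has no zero on this segment, then $L_s(x-ue)u^{p-1}$ is a polynomial in $u$ there, of degree at most $2k+p-1$. The direction $e$ then contributes nothing to $L_s*\xi_j(x)$. Otherwise $x$ lies in a fixed bounded set and $|\Pi_x|\le C/j$ on the segment, so the contribution is bounded. Thus $|L_s*\xi_j(x)|$ is at most a constant times the area of $\{e:|\Pi_x(e)|\le C/j\}$.

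This area tends to zero uniformly for bounded $x$. If it did not, compactness would give an $x$ for which $\Pi_x$ vanishes on a subset of the sphere of positive area. Since $p\ge2$, analyticity would make $\Pi_x$ vanish on the whole sphere. Evaluating at $\pm e_i$ then gives $x=0$ and $s=(1,\dots,1)$, a contradiction. □
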